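# A SHORT PROOF FOR THE OPTIMAL NUMBER OF CELLS OF KANAZAWA'S SPACINGS HISTOGRAM

Claude

*Autonomous unpublished manuscript*

Kanazawa (1992) considered histograms whose cutpoints are order statistics of nonrandom ranks and whose heights are computed from the sample spacings. He determined asymptotically the minimal mean Hellinger distance to the density and the number of cells that attains it. We give a short, self-contained proof of his theorem, assuming of the density only that it is positive and Lipschitz on a compact interval. The square root of the histogram is a normalized orthogonal projection, so Pythagoras' theorem separates bias from sampling variation, and an exact identity for exponential variables evaluates the latter. We also make precise the role of his bounds on the cell sizes. His limits hold if the bounds admit his optimal allocation of cells, or if they are dropped. For all other nondegenerate bounds we find the limits, which are larger.

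*AMS subject classifications.* Primary 62G05; secondary 62E20, 62G30.
*Key words and phrases.* Hellinger distance, histogram, order statistics, orthogonal projection, spacings.

## 1. Introduction.

Suppose that a histogram is to be drawn from independent observations $X_1,\dots,X_{n-1}$ with a density $f$ on a compact interval, and that we must decide how many cells to use. For cells of equal width and mean integrated squared error, Scott (1979) and Freedman and Diaconis (1981) showed that for smooth $f$ the best number is of order $n^{1/3}$. Kogure (1987) minimized the same error over arbitrary partitions. In these papers the heights come from cell counts.

Kanazawa (1992) used the spacings $T_i=X_{(i+1)}-X_{(i)}$ instead. Fix ranks $1=n_1<\dots<n_{k+1}=n-1$ and let $B_j=\{n_j,\dots,n_{j+1}-1\}$. His histogram $f_n$ vanishes outside $[X_{(1)},X_{(n-1)}]$, and between $X_{(n_j)}$ and $X_{(n_{j+1})}$ it has height

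$$
h_j=\left[\frac{\sum_{i\in B_j}T_i^{1/2}}{\sum_{i\in B_j}T_i}\right]^2\Bigg/\ \sum_{l=1}^k\frac{\big[\sum_{i\in B_l}T_i^{1/2}\big]^2}{\sum_{i\in B_l}T_i}. \tag{1}
$$

His main theorem describes the minimum, over $k$ and the ranks, of the mean Hellinger distance

$$
d=E\int\big(f_n(x)^{1/2}-f(x)^{1/2}\big)^2\,dx .
$$

His proof expands a ratio of random sums to second order. It needs a maximal inequality based on high moments, covariance estimates for three families of remainders and an expansion for products of power sums. Kanazawa (1993) is an expository account; we know of no other proof.

We shall proceed differently, in three steps.

(i) We estimate $d^{1/2}$ instead of $d$. This is a norm, and the scale of interest is $n^{-1/3}$. The triangle inequality therefore disposes of every perturbation of order $n^{-1/2}$, including the random displacement of the cutpoints.

(ii) What remains is, up to normalization, a least squares problem in Euclidean space. Pythagoras' theorem splits its error in two, with no stochastic expansion.

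(iii) On a cell where the weights of this problem are constant, the sampling variation has mean exactly $4/\pi-1$, however few spacings the cell contains. A positivity argument handles nonconstant weights.

The resulting bound is uniform over all choices of ranks, as a minimization over all $k$ requires.

Several ingredients are classical. The exponential representation of spacings [Pyke (1965)] is also Kanazawa's starting point. For the independence of a sum of gamma variables from their proportions, see Lukacs (1955). The final, deterministic minimization uses a density of cutpoints. This device comes from quantization [Bennett (1948), Panter and Dite (1951)], and sharp results of the same kind are known for approximation with free knots [Burchard and Hale (1975), Barrow and Smith (1978)]. We prove the version we need.

Section 2 states the theorem and deduces it from two propositions, which are proved in Section 3. The Appendix contains the calculation for a single cell.

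## 2. Optimal number of cells.

Let $F$ be the distribution function of $f$, let $H=F^{-1}$, and put $m_j=n_{j+1}-n_j$. Fix constants $0\le C_0<1<C^0\le\infty$. We use two conditions.

A. $H'$ is positive and Lipschitz on $[0,1]$. Equivalently, $f$ is positive and Lipschitz on its interval.

C1. $C_0/k\le m_j/n\le C^0/k$ for $j=1,\dots,k$.

Kanazawa's conditions A2′ and A3′ bound $H'$ away from $0$ and $\infty$ and bound $H''$ throughout $[0,1]$, so they imply A. We do not need his conditions on the third derivative. Condition C1 is his, except that we also allow $C_0=0$ and $C^0=\infty$; a bound involving such a value is void, here and below. Constants outside our range are degenerate: for large $n$ they admit no ranks at all or, when $C^0=1$, only values of $k$ dividing $n-2$, $n-1$ or $n$.

Let $q=H''/H'$, which exists almost everywhere and is bounded. Let $\Lambda$ be the set of bounded probability densities $\lambda$ on $[0,1]$ with $1/C^0\le\lambda\le1/C_0$. With $0/0=0$, put

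$$
J=\int_0^1|q|^{2/3},\qquad J_C=\left[\inf_{\lambda\in\Lambda}\int_0^1\frac{q^2}{\lambda^2}\right]^{1/3}.
$$

**THEOREM 1.** *Assume* A. *Minimize $d$ over all $k$ and all nonrandom ranks satisfying* C1, *and let $\hat k$ be the number of cells of any minimizer. As $n\to\infty$,*

$$
\frac{\hat k}{n^{1/3}}\to\left[\frac{\pi}{24(4-\pi)}\right]^{1/3}J_C,\qquad
n^{2/3}\min d\to\left[\frac{3(4-\pi)}{8\pi}\right]^{2/3}J_C. \tag{2}
$$

*Here $J_C\ge J$, and $J_C=J$ if and only if*

$$
J/C^0\le|q|^{2/3}\le J/C_0\quad\text{almost everywhere}. \tag{3}
$$

*In particular $J_C=J$ when the ranks are unrestricted. Moreover $J_C\to J$ as $C_0\to0$ and $C^0\to\infty$.*

Kanazawa's Theorem 1 is (2) with $J$ in place of $J_C$. He leaves the constants in C1 unspecified and minimizes as though they imposed no restriction. Condition (3) says exactly that they admit his optimal density of cutpoints, $|q|^{2/3}/J$. Thus we obtain his limits for every pair of constants in our range for which they are true. We also obtain them, for every $f$ satisfying A, when C1 is removed or relaxed in the limit.

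For his example $f(x)=3x^2/7$ on $[1,2]$, condition (3) reads $C_0\le3/7$ and $C^0\ge12/7$. The limits in (2) are then his values $0.64$ and $0.26$.

The theorem follows from two propositions. Write

$$
N=n-2,\qquad v=\frac4\pi-1,\qquad w=(H')^{1/2},
$$

so that $w$ is positive and Lipschitz and $q=2w'/w$. The intervals $D_j=((n_j-1)/N,(n_{j+1}-1)/N]$ partition $(0,1]$ and have lengths $\Delta_j=m_j/N$. For an interval $D$ let $\sigma(D)=\min_c\int_D(w-c)^2$. Given points $\tau_j$ in the closures $\overline{D}_j$, put

$$
\beta=\sum_{j=1}^k\frac{\sigma(D_j)}{w(\tau_j)^2},\qquad R=\beta+\frac{vk}{n}.
$$

**PROPOSITION 1.** *Assume* A. *For every choice of ranks there are points $\tau_j\in\overline D_j$ such that*

$$
\big|d^{1/2}-R^{1/2}\big|\le\min\big(R,\gamma R^{1/2}\big)+O(n^{-1/2}), \tag{4}
$$

*where $\gamma<1$ and the implied constant depend only on $f$.*

By the bound $\gamma R^{1/2}$, if either of $d$ and $R$ is $O(n^{-2/3})$, then so is the other. In that case the bound $R$ gives

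$$
d=\beta+vk/n+O(n^{-5/6}). \tag{5}
$$

**PROPOSITION 2.** *Assume* A. *The following hold for any choice of the points $\tau_j$.*

(a) *If $n\to\infty$, the ranks satisfy* C1 *and $\beta\to0$, then $\liminf 48k^2\beta\ge J_C^3$.*

(b) *If $k\to\infty$, $k/n\to0$ and $\delta>0$, there are ranks with $k$ cells, satisfying* C1 *for large $n$, such that $\limsup48k^2\beta\le J_C^3+\delta$.*

(c) *$J_C\ge J$, with equality if and only if* (3) *holds, and $J_C\to J$ as $C_0\to0$ and $C^0\to\infty$.*

To deduce Theorem 1, let $\psi(x)=J_C^3/(48x^2)+vx$ for $x>0$. Part (b) with $k=\lceil xn^{1/3}\rceil$, together with (5), gives

$$
\limsup n^{2/3}\min d\le\inf\psi .
$$

Hence (5) applies to the minimizers, and for them $\beta\to0$. With $x_n=\hat k/n^{1/3}$ it reads

$$
n^{2/3}\min d=\hat k^2\beta/x_n^2+vx_n+o(1).
$$

If $J_C=0$, then $\inf\psi=0$ and both limits in (2) are zero. If $J_C>0$, then by (a) the right side is at least $(1-o(1))\psi(x_n)$. So $n^{2/3}\min d$ and $\psi(x_n)$ both tend to $\inf\psi=(3v/8)^{2/3}J_C$. Therefore $x_n$ tends to the unique minimizer $(24v)^{-1/3}J_C$ of $\psi$. This is (2), and (c) gives the remaining assertions.

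Kanazawa's C1 also requires $k>C^0$, with $C^0$ finite. This does not affect the argument, because $k\to\infty$ in (b).

REMARK. Kanazawa's condition A1′ allows finitely many points at which $H$ is not smooth. Corners of $H'$ are covered by A. Jumps of $H'$ cannot be allowed when $C_0>0$, because the conclusion then fails.

To see this, let $f$ take two different constant values on the two sides of its median. Then $q=0$ almost everywhere, and (2) would give $\hat k=o(n^{1/3})$ and $\min d=o(n^{-2/3})$. But if $k\le n^{1/3}$, at most one $n_j$ lies within $C_0n^{2/3}/3$ of $n/2$. For that rank $F(X_{(n_j)})$ has a beta density bounded by $O(n^{1/2})$, so it falls in the window $|u-\frac12|\le cn^{-1/2}$ with probability $O(c)$. All the others miss the window with probability tending to one, since $\max_i|F(X_{(i)})-i/n|=O_p(n^{-1/2})$. For small $c$ and large $n$, therefore, $f_n$ is constant on the image of the window under $H$ with probability at least $\frac12$. This makes $d$ at least a positive multiple of $n^{-1/2}$.

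## 3. Proofs.

In the proof of Proposition 1 and in the Appendix, implied constants are nonrandom and depend only on $f$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|=(E|\cdot|^2)^{1/2}$.

**PROOF OF PROPOSITION 1.** Let $e_0,\dots,e_{n-1}$ be independent standard exponentials and $s_i=e_0+\dots+e_{i-1}$. We may take $X_{(i)}=H(s_i/s_n)$. For $1\le i\le N$ put

$$
w_i=w(i/N),\qquad y_i=e_i^{1/2},\qquad \mu=Ey_i=\pi^{1/2}/2,
$$

and define $g\in\mathbb R^N$ by

$$
g_i=w_iy_i\,\frac{\sum_{l\in B_j}w_ly_l}{\mu\sum_{l\in B_j}w_l^2e_l},\qquad i\in B_j. \tag{6}
$$

On each block $B_j$, this is the orthogonal projection of the constant vector $1/\mu$ on the vector $(w_iy_i)$.

We first express $d$ through $g$ and $y$. Let $\eta=(1+\max_{i\le n}|s_i-i|)/n$. Doob's inequality gives $E\max_{i\le n}(s_i-i)^2\le4n$, so $\|\eta\|=O(n^{-1/2})$. Since

$$
|s_i/s_n-i/n|\le(|s_n-n|+|s_i-i|)/n,
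$$

every $u\in[s_i/s_n,s_{i+1}/s_n]$ satisfies $|u-i/N|\le2\theta$, where $\theta=\min(\eta,1)$. As $\log w$ is Lipschitz, $w(u)=w_i\exp O(\theta)$ for these $u$. Integrating $w^2=H'$ gives $T_i=(w_i^2e_i/s_n)\exp O(\theta)$.

Factors $\exp O(\theta)$ pass through products, quotients and sums of positive terms, and they equal $1+O(\eta)$. So (1) and the relation $f(H(u))=w(u)^{-2}$ give, for $X_{(i)}<x<X_{(i+1)}$,

$$
(T_if_n(x))^{1/2}=\frac{g_i}{|g|}\,(1+O(\eta)),\qquad (T_if(x))^{1/2}=\frac{y_i}{s_n^{1/2}}\,(1+O(\eta)).
$$

The interval in question has length $T_i$, and the vectors $g/|g|$ and $y/s_n^{1/2}$ have norm at most one. Hence the norm of $f_n^{1/2}-f^{1/2}$ in $L^2[X_{(1)},X_{(n-1)}]$ is

$$
\big|\,g/|g|-y/s_n^{1/2}\big|+O(\eta).
$$

The two intervals outside $[X_{(1)},X_{(n-1)}]$ contribute $2/n$ to $d$.

Next we replace both denominators by $N^{1/2}$. Since $|1-t^{1/2}|\le|1-t|$ for $t\ge0$,

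$$
\left|\frac{g}{|g|}-\frac{g}{N^{1/2}}\right|\le\left|1-\frac{|g|^2}{N}\right|,\qquad
\left|\frac{y}{s_n^{1/2}}-\frac{y}{N^{1/2}}\right|\le\left|1-\frac{s_n}{N}\right|=O(\eta).
$$

The triangle inequality for $\|\cdot\|$ now gives

$$
\left|d^{1/2}-\frac{\|g-y\|}{N^{1/2}}\right|\le\left\|1-\frac{|g|^2}{N}\right\|+O(n^{-1/2}). \tag{7}
$$

Sum Lemma A.1 over the blocks, which are independent, and use $\sum_j\Delta_j=1$. We obtain

$$
\frac{\|g-y\|^2}{N}=R+O(n^{-1}),\qquad
\left\|1-\frac{|g|^2}{N}\right\|\le\left|\beta-\frac{vk}{n}\right|+O(n^{-1/2}),
$$

and $\beta\le1-\kappa+O(n^{-1})$, where $\kappa=(\min w/\max w)^2$. Put $\gamma^2=\max(v,1-\kappa/2)<1$. For large $n$,

$$
|\beta-vk/n|\le\max(\beta,vk/n)\le\min(R,\gamma^2)\le\min(R,\gamma R^{1/2}).
$$

Thus (7) gives (4). □

**PROOF OF PROPOSITION 2.** Define two step functions by

$$
\lambda_n=\frac1{k\Delta_j},\qquad \phi_n=\frac{48\,\sigma(D_j)}{w(\tau_j)^2\Delta_j^3}\qquad\text{on }D_j .
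$$

Then $\lambda_n$ is a probability density, C1 says that $1/C^0\le(n/N)\lambda_n\le1/C_0$, and

$$
48k^2\beta=\int_0^1\phi_n/\lambda_n^2. \tag{8}
$$

The $\phi_n$ are uniformly bounded because $w$ is Lipschitz. If $w$ is differentiable at $u$ and the length of the cell $D_j$ containing $u$ tends to zero, then $\sigma(D_j)=w'(u)^2\Delta_j^3/12+o(\Delta_j^3)$, and so

$$
\phi_n(u)\to q(u)^2. \tag{9}
$$

For a density $\lambda$ and $0<\varepsilon<1$, write $\lambda^\varepsilon=(1-\varepsilon)\lambda+\varepsilon$.

(a) Suppose $0<u<1$ and $w'(u)\ne0$. For small $\rho>0$, both $\sigma([u-\rho,u])$ and $\sigma([u,u+\rho])$ are positive. Since $\sigma$ increases with the interval and $\beta\to0$, the cell containing $u$ eventually has length less than $2\rho$. Thus (9) holds almost everywhere on $\{q\ne0\}$.

Because $C_0<1<C^0$, we have $\lambda_n^\varepsilon\in\Lambda$ for large $n$. Using $\lambda_n^\varepsilon\ge(1-\varepsilon)\lambda_n$ and then $\lambda_n^\varepsilon\ge\varepsilon$, we get from (8)

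$$
\frac{48k^2\beta}{(1-\varepsilon)^2}\ \ge\ \int_{q\ne0}\frac{\phi_n}{(\lambda_n^\varepsilon)^2}\ \ge\ J_C^3-\frac1{\varepsilon^2}\int_{q\ne0}|\phi_n-q^2| .
$$

The last integral tends to zero by bounded convergence. Now let $\varepsilon\to0$.

(b) Choose $\lambda\in\Lambda$ and $\varepsilon$ with $(1-\varepsilon)^{-2}\int q^2/\lambda^2\le J_C^3+\delta$. Cut $[0,1]$ at the quantiles of orders $j/k$ of $\lambda^\varepsilon$, each rounded to the nearest multiple of $1/N$. Since $\lambda^\varepsilon$ is bounded and $k/n\to0$, the cuts are distinct for large $n$, and $\int_{D_j}\lambda^\varepsilon=1/k+O(1/n)$. Hence, uniformly in $j$,

$$
\lambda_n=(1+o(1))\,\frac1{\Delta_j}\int_{D_j}\lambda^\varepsilon\qquad\text{on }D_j .
$$

The values of $\lambda^\varepsilon$ lie in a compact subinterval of $(1/C^0,1/C_0)$. So for large $n$ condition C1 holds and $\lambda_n\ge\varepsilon/2$; in particular $\max_j\Delta_j\to0$. By Lebesgue's differentiation theorem $\lambda_n\to\lambda^\varepsilon$ almost everywhere. Then (8), (9) and bounded convergence give

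$$
48k^2\beta\to\int_0^1 q^2/(\lambda^\varepsilon)^2\le J_C^3+\delta .
$$

(c) The case $J=0$ is trivial. Otherwise let $\lambda_*=|q|^{2/3}/J$. By the inequality of arithmetic and geometric means, the convex function

$$
t\mapsto q(u)^2/t^2+2J^3t-3J^2|q(u)|^{2/3},\qquad t\ge0,
$$

is nonnegative and vanishes only at $t=\lambda_*(u)$. Setting $t=\lambda(u)$ and integrating gives $\int q^2/\lambda^2-J^3$. Hence $J_C\ge J$, with equality under (3).

If (3) fails, the minimum of this function over $1/C^0\le t\le1/C_0$ is positive for $u$ in a set of positive measure. Its integral is then a positive lower bound for $J_C^3-J^3$.

Finally, for fixed $\varepsilon$ we have $\lambda_*^\varepsilon\in\Lambda$ once $C_0$ is small and $C^0$ is large, and then $J_C^3\le(1-\varepsilon)^{-2}J^3$. □

## APPENDIX

**LEMMA A.1.** *Assume* A *and let $g$ be given by* (6). *Fix a block $B=B_j$, drop the index $j$, and let all sums run over $B$. There is a point $\tau\in\overline D$ such that $b=N\sigma(D)/w(\tau)^2$ satisfies $b\le(1-\kappa)m+O(\Delta)$ and*

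$$
E\sum(g_i-y_i)^2=v+b+O(\Delta), \tag{10}
$$

$$
E\sum g_i^2=m+v-b+O(n^{1/2}\Delta), \tag{11}
$$

$$
\operatorname{Var}\sum g_i^2=O(m). \tag{12}
$$

PROOF. Put $z_i=y_i/\mu-e_i$, which has mean zero, and

$$
G=\sum e_i,\quad S=\sum w_ie_i,\quad W=\sum w_i^2e_i,\quad Z=\sum w_iz_i,\quad L=G-\frac{S^2}{W}.
$$

Then $g_i=w_iy_i(S+Z)/W$, so

$$
\sum(g_i-y_i)^2=\frac{Z^2}{W}+L,\qquad \sum g_i^2=G+\frac{Z^2}{W}-L+\frac{2ZS}{W}. \tag{13}
$$

The first identity is Pythagoras' theorem. Let $w_-$ and $w_+$ be the minimum and maximum of $w$ on $\overline D$. Then $w_+/w_-=1+O(\Delta)$ and $w_-^2G\le W\le w_+^2G$.

The gamma variable $G$ is independent of the proportions $(e_i/G)$. Hence for a monomial $M$ in the $e_i$, with nonnegative real exponents of sum $r\ge1$,

$$
E\frac MG=\frac{EG^{r-1}}{EG^r}\,EM=\frac{EM}{m+r-1}. \tag{14}
$$

*The sampling variation.* By (14),

$$
E\frac{(\sum z_i)^2}{G}=\frac{E(\sum y_i/\mu)^2}{m}-2m+m=\frac1{\mu^2}-1=v .
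$$

For $i\ne l$, (14) and the convexity of $1/x$ give

$$
E\frac{z_iz_l}{G}=\frac1m-\frac2{m+1/2}+\frac1{m+1}\ge0 .
$$

The diagonal terms are nonnegative too. So $E(Z^2/G)=\sum_{i,l}w_iw_lE(z_iz_l/G)$ lies between $w_-^2v$ and $w_+^2v$. Therefore $E(Z^2/W)=v+O(\Delta)$.

*The bias.* Lagrange's identity gives $L=W^{-1}\sum_{i<l}e_ie_l(w_i-w_l)^2$. By (14), the bounds on $W/G$ and the intermediate value theorem, there is a point $\tau\in\overline D$ with

$$
EL=\frac{\sum_{i<l}(w_i-w_l)^2}{(m+1)\,w(\tau)^2}.
$$

On each of the $m^2$ squares of side $1/N$ that make up $D\times D$, the function $(w(s)-w(t))^2$ varies by $O(\Delta/N)$. Its integral over $D\times D$ is $2\Delta\sigma(D)$. The numerator is therefore $Nm\sigma(D)+O(m\Delta^2)$. As $\sigma(D)=O(\Delta^3)$, we get $EL=b+O(\Delta^2)$, and (10) follows. The bound on $b$ follows from $S^2/W\ge\kappa G$.

*The normalization.* We have $EZ=0$, $E|Z|=O(m^{1/2})$ and $1/w_+\le S/W\le1/w_-$. Hence

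$$
E\frac{ZS}{W}=E\left[Z\left(\frac SW-\frac1{w_+}\right)\right]=O(m^{1/2}\Delta),
$$

and (13) gives (11).

For (12), let $Y=\sum w_iy_i/\mu$ and $Q=\sum g_i^2=Y^2/W$. The Cauchy–Schwarz inequality gives $Q\le m/\mu^2$. Also $\operatorname{Var}W=O(m)$. Moreover $\operatorname{Var}(Y^2)=O(m^3)$, since $y_iy_l$ and $y_{i'}y_{l'}$ are independent unless they share an index. From $Q\,EW=Y^2-Q(W-EW)$ we obtain

$$
(EW)^2\operatorname{Var}Q\le2\operatorname{Var}(Y^2)+2m^2\mu^{-4}\operatorname{Var}W=O(m^3).
$$

Since $EW\ge mw_-^2$, this proves (12). □

## REFERENCES

BARROW, D. L. and SMITH, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* **36** 293–304.

BENNETT, W. R. (1948). Spectra of quantized signals. *Bell System Tech. J.* **27** 446–472.

BURCHARD, H. G. and HALE, D. F. (1975). Piecewise polynomial approximation on optimal meshes. *J. Approx. Theory* **14** 128–147.

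FREEDMAN, D. and DIACONIS, P. (1981). On the histogram as a density estimator: $L_2$ theory. *Z. Wahrsch. Verw. Gebiete* **57** 453–476.

KANAZAWA, Y. (1992). An optimal variable cell histogram based on the sample spacings. *Ann. Statist.* **20** 291–304.

KANAZAWA, Y. (1993). An optimal variable cell histogram based on sample spacings. *RIMS Kôkyûroku* **842** 126–150.

KOGURE, A. (1987). Asymptotically optimal cells for a histogram. *Ann. Statist.* **15** 1023–1030.

LUKACS, E. (1955). A characterization of the gamma distribution. *Ann. Math. Statist.* **26** 319–324.

PANTER, P. F. and DITE, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* **39** 44–48.

PYKE, R. (1965). Spacings (with discussion). *J. Roy. Statist. Soc. Ser. B* **27** 395–449.

SCOTT, D. W. (1979). On optimal and data-based histograms. *Biometrika* **66** 605–610.
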